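\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

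\begin{document}

\title{A weight test for open and closed control sets and for controllability of linear control systems on a class of solvable Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear control systems on connected solvable Lie groups that have a compact convex control range, satisfy the Lie algebra rank condition, and whose derivation is invertible on the nilradical. We give necessary and sufficient conditions for the control set with nonempty interior to be open, to be closed, and to be the whole group. For an abelian nilradical and one input, no other hypothesis is needed. For several inputs we assume that certain hyperplanes do not support the control range, and for a nonabelian nilradical we assume both this and a condition on the real weights. Examples show that the test fails if either assumption is dropped. For one-input systems satisfying the rank condition on the nonnilpotent groups $\R\ltimes\R^n$, we remove the invertibility hypothesis and also characterize the existence of a control set with nonempty interior.
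\end{abstract}

\section{Introduction}

A linear control system on a Lie group has a drift that generates a flow of automorphisms, together with invariant control vector fields. Such systems were introduced by L. Markus \cite{Ma} for matrix groups and by V. Ayala and J. Tirao \cite{AT} in general. The equivalence theorem of P. Jouan \cite{Jo1} makes them models for a large class of control-affine systems.

With bounded controls these systems are often not controllable, and one studies their control sets. On $\R^n$, under the Kalman condition, exactly one control set has nonempty interior. It is closed if and only if the drift has no eigenvalue with positive real part, and open if and only if it has none with negative real part. The size of the control range plays no role. On solvable groups, the sufficiency of these spectral conditions follows from \cite{ADZ, DS16} when the orbit of the identity is open.

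A. Da Silva, L. Grama and A. Otero Robles \cite{DGR} assumed only the Lie algebra rank condition, and treated one-input systems on the solvable, nonnilpotent groups of dimension three. Their main theorem concerns derivations whose restriction $A$ to the nilradical is invertible. It provides a unique control set with nonempty interior, which is a cylinder. When $\det A>0$, it also gives sufficient conditions, in terms of a trace depending on the control value, for this set to be open, closed, or the whole group.

The first half of that theorem has since been extended to all dimensions. Existence and uniqueness were proved in \cite{DR} for nilpotent groups and in \cite{DS25} for solvable groups, when the generalized kernel of the drift meets the nilradical in a compact subgroup. In \cite{DS26}, uniqueness is proved on every solvable group once existence is known, and the domains of attraction and repulsion are described through the dynamical subgroups of the drift. The second half cannot be settled by the drift alone, because the answer changes with the control range. The other complete controllability criteria we know for nonnilpotent solvable groups concern low dimensions; see \cite{AD} for unbounded controls in dimension three and \cite{DKA} for a group of dimension four. For related work on affine systems on $\R^n$, see \cite{CSS1, CSS2, JS}.

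Here we replace the second half of the theorem of \cite{DGR} by necessary and sufficient conditions, in arbitrary dimension. Assume the rank condition, and that the derivation is invertible on the nilradical $\fn$. The system determines a commuting family $A(u)$ of derivations of $\fn$, whose eigenvalues are affine functions $\lambda(u)$ of the control value, called weights. An elementary test divides the weights of $\fn/[\fn,\fn]$ into \emph{free} and \emph{blocked} ones. Theorem \ref{main} states that the control set is closed exactly when $\re\lambda(0)<0$ for all blocked weights, that it is open exactly when $\re\lambda(0)>0$ for all of them, and that the system is controllable exactly when there are none. For abelian $\fn$ and one input, this holds for every control range. For abelian $\fn$ and several inputs, we assume that no hyperplane $\re\lambda=0$ supports the control range, which excludes finitely many dilations of a given range. For nonabelian $\fn$ we make this assumption too, and require that certain real weights have no zero in the interior of the range.

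For one-input systems on the nonnilpotent groups $\R\ltimes\R^n$, the rank condition is our only hypothesis. Theorem \ref{oneinput} decides whether a control set with nonempty interior exists, and whether it is open, closed, or the whole group. The simply connected groups of \cite{DGR} are the case $n=2$. There our theorem adds the case $\det A<0$ and controllable systems that the trace condition does not detect.

The paper is organized as follows. Section 2 contains the definitions and some lemmas on orbits and semigroups. In Section 3, we attach a convex cone to each control set of a system induced on a nilpotent group, determine when this cone is as large as possible, and prove the main theorem. We then give examples, two of which show that the test can fail outside our hypotheses. Section 4 deals with derivations that are singular on the nilradical.

\section{Preliminaries}

This section fixes the notation and collects the general tools used later.

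\subsection{Control-affine systems and control sets}

Consider a system $\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x)$ on a connected manifold $M$, with solutions $\phi(s,x,{\bf u})$ defined for all times. The controls ${\bf u}$ are piecewise constant, with values in a compact convex set $\Omega\subset\R^m$ such that $0\in\inner\Omega$. If $m=1$ we write $\Omega=[u^-,u^+]$. The set of points reachable from $x$ is $\OC^+(x)$, and the set of points that can be steered to $x$ is $\OC^-(x)$. A \emph{control set} is a maximal set $D$ such that every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\overline{\OC^+(x)}$. Distinct control sets are disjoint. \emph{All control sets in this paper are understood to have nonempty interior.}

We always assume the Lie algebra rank condition (LARC), and use the following consequences of it \cite[Chapter 3]{CK}. Every $x$ lies in the closure of $\inner\OC^\pm(x)$. A point $o$ is interior to a control set $D$ if and only if $o\in\inner\OC^+(o)$. In that case both orbits $\OC^\pm(o)$ are open and contain $\inner D$, and
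$$D=\overline{\OC^+(o)}\cap\OC^-(o).$$

\begin{lemma}\label{topology}
Let $D$ be a control set and $o\in\inner D$.
\begin{enumerate}
\item If $\OC^-(o)$ is dense, then $\OC^-(o)=M$.
\item $D$ is closed if and only if $\OC^+(o)\subset\OC^-(o)$, and then $\overline{\OC^+(o)}\subset\OC^-(o)$.
\item $D$ is open if and only if $\OC^-(o)\subset\OC^+(o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\inner\OC^+(x)$ meets $\overline{\OC^-(o)}$, then $x\in\OC^-(o)$. Hence $\OC^-(o)$ is the interior of its closure, and by symmetry so is $\OC^+(o)$. This proves 1.

The set $D$ is relatively open in the connected set $\overline{\OC^+(o)}$ and relatively closed in the connected set $\OC^-(o)$. So $D$ is closed if and only if $\overline{\OC^+(o)}\subset\OC^-(o)$, and open if and only if $\OC^-(o)\subset\overline{\OC^+(o)}$. Taking interiors in the last inclusion gives 3. Finally, if $\OC^+(o)\subset\OC^-(o)$ and $x\in\overline{\OC^+(o)}$, then $\OC^+(x)\subset\overline{\OC^+(o)}\subset\overline{\OC^-(o)}$, so $x\in\OC^-(o)$. This gives 2.
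\end{proof}

\subsection{Linear control systems and their splitting}

Let $G$ be a connected Lie group with Lie algebra $\fg$. A \emph{linear control system} (LCS) on $G$ is
\begin{equation}\tag{$\Sigma_G$}
\dot g=\XC(g)+\sum_{i=1}^m u_iY^i(g),\qquad u\in\Omega,
\end{equation}
where the $Y^i\in\fg$ are left-invariant and the flow $\varphi_s$ of $\XC$ consists of automorphisms. We have $(d\varphi_s)_e=\rme^{s\DC}$ for a derivation $\DC$, and $\phi(s,g,{\bf u})=\varphi_s(g)\phi(s,e,{\bf u})$. The LARC means that the vectors $\DC^kY^i$, $k\geq0$, generate $\fg$. As in \cite{DGR}, the \emph{nilrank} is the rank of $\DC$ on the nilradical.

\begin{definition}
An LCS is \emph{split} if $G$ has a closed, connected, nilpotent normal subgroup $N$ whose Lie algebra $\fn$ contains $[\fg,\fg]+\DC\fg$, and $\DC|_\fn$ is invertible.
\end{definition}

On a solvable Lie algebra, $[\fg,\fg]+\DC\fg$ lies in the nilradical. Therefore \emph{every LCS of full nilrank on a connected solvable group is split}, with $N$ the nilradical. We use the larger class because it is stable under quotients by connected, $\varphi$-invariant subgroups of $N$ that are normal in $G$.

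Let $\Sigma_G$ be split. The maximal torus of $N$ is fixed pointwise by $\varphi_s$, so it is trivial and $\exp:\fn\to N$ is a diffeomorphism. Put $\fa=\ker\DC$. Then $\fg=\fa\oplus\fn$ and $[\fa,\fa]\subset\fa\cap\fn=0$. Since $e$ is the only singularity of $\XC$ in $N$, we get $G=G_0\ltimes N$, where $G_0=\exp\fa$ is the set of singularities of $\XC$. Write
$$\sum_i u_iY^i=H(u)+Z(u)\in\fa\oplus\fn,\qquad A(u):=(\DC-\ad H(u))|_\fn .$$
The linear map $H:\R^m\to\fa$ is onto by the LARC. The derivations $A(u)$ commute, because $\fa$ is abelian and $[\DC,\ad h]=\ad(\DC h)=0$ for $h\in\fa$. In the coordinates $(a,x)\in G_0\times N\mapsto ax$, the system consists of the equation $\dot a=aH(u)$ and of
\begin{equation}\tag{$\Sigma_N$}
\dot x=\XC_{A(u)}(x)+xZ(u),
\end{equation}
where $\XC_{A(u)}$ is the linear vector field on $N$ with derivation $A(u)$. Thus $\Sigma_N$ is the system induced on $G_0\backslash G$. For abelian $\fn$ it reads $\dot v=A(u)v+Z(u)$.

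\subsection{Weights}

Let $E=\R\times\fa$. For $p=(s,h)\in E$, put $A_p=(s\DC-\ad h)|_\fn$, and let $\Phi_p$ be the automorphism of $N$ with differential $\rme^{A_p}$. With $\hat u=(1,H(u))$ we have $A(u)=A_{\hat u}$, and the vectors $\hat u$ span $E$. A subspace of $\fn$ is called \emph{invariant} if all the $A_p$ preserve it.

The joint eigenvalues of the $A_p$ are real-linear maps $\lambda:E\to\C$, called \emph{weights}. We write $\lambda(u)$ for $\lambda(\hat u)$. This is an affine function of $u$, and its value $\lambda(0)$ at $u=0$ is an eigenvalue of $\DC|_\fn$, hence nonzero. We denote by $\fn_\lambda$ the real generalized weight space of the pair $\lambda,\bar\lambda$.

A weight is \emph{real} if all its values are real, and \emph{primary} if it occurs on $\fn/[\fn,\fn]$. An \emph{eigenform} of a primary weight $\lambda$ is a nonzero real-linear map $\ell:\fn\to\C$ that vanishes on $[\fn,\fn]$ and satisfies $\ell\circ A(u)=\lambda(u)\ell$ for all $u$. For real $\lambda$ we take $\ell$ real-valued. The function $z=\ell\circ\log$ on $N$ then obeys
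\begin{equation}\label{scalar}
\dot z=\lambda(u)z+\ell(Z(u)).
\end{equation}

\begin{definition}\label{free}
A primary weight $\lambda$ is \emph{free} in either of the following cases.
\begin{enumerate}
\item It is not real, and either $\re\lambda$ has a zero in $\inner\Omega$ or $\lambda$ has a zero in $\Omega$.
\item It is real, it has a zero in $\inner\Omega$, and for each of its eigenforms $\ell$ the function $\ell\circ Z$ takes both signs on $\{u\in\Omega:\lambda(u)=0\}$.
\end{enumerate}
The other primary weights are \emph{blocked}. A primary weight is \emph{critical} if $\re\lambda$ has a zero in $\Omega$ but none in $\inner\Omega$.
\end{definition}

Every blocked weight satisfies $\re\lambda(0)\neq0$. If $m=1$, a real weight has at most one zero, so it is never free. The sign condition in case 2 is analogous to Brammer's condition for linear systems with positive controls \cite{Br}. It excludes an invariant half-space, the familiar obstruction in the theory of semigroups in solvable groups \cite{HHL}.

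\subsection{Three lemmas on semigroups}

We write $\R^+=(0,\infty)$.

\begin{lemma}\label{cone}
Let $P$ be a nonempty open additive subsemigroup of a finite-dimensional real vector space. Then $\R^+P$ is an open convex cone, and each $p\in\R^+P$ satisfies $tp\in P$ for all large $t$. If $0\in\R^+P$, then $P$ is the whole space.
\end{lemma}

\begin{proof}
The set $\{t>0:tp\in P\}$ is a nonempty open subsemigroup of $\R^+$, so it contains a half-line. It follows that $\R^+P$ is closed under sums. If $0\in\R^+P$, then $P$ contains a neighborhood of $0$, which generates the space.
\end{proof}

The next lemma is a Perron--Frobenius argument.

\begin{lemma}\label{translations}
Let $\Theta$ be an endomorphism of a finite-dimensional real vector space $V$, and let $\R\ltimes V$ act on $V$ by $(r,c)v=\rme^{r\Theta}v+c$. Let $\Gamma$ be an open subsemigroup on which $r$ takes both signs, and put $T=\{c:(0,c)\in\Gamma\}$. Then $T\neq\emptyset$, and either $T=V$ or the transpose of $\Theta$ has a real eigenvector $\ell$ with $\ell\geq0$ on $T$.
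\end{lemma}

\begin{proof}
By Lemma \ref{cone}, $\Gamma$ projects onto $\R$. So $T$ is a nonempty open semigroup. Suppose $T\neq V$. Then $0\notin\R^+T$, and the closed convex cone $T^*=\{\ell\in V^*:\ell|_T\geq0\}$ is nonzero.

Given $r\in\R$, choose $(r,c_1),(-r,c_2)\in\Gamma$. For $c\in T$ and $j\geq1$,
$$(r,c_1)(0,c)^j(-r,c_2)=(0,\ j\rme^{r\Theta}c+\rme^{r\Theta}c_2+c_1)\in\Gamma.$$
Letting $j\to\infty$ shows that $\ell\mapsto\ell\circ\rme^{r\Theta}$ preserves $T^*$. Fix $c_0\in T$. Since $T$ is open, $\{\ell\in T^*:\ell(c_0)=1\}$ is a compact convex base of $T^*$. By Brouwer's theorem, the flow induced on this base has fixed points at each time $2^{-j}$. These fixed point sets are compact and nested, so the flow has a rest point. It is the required eigenvector.
\end{proof}

The last lemma is an argument of Da Silva (\cite{DS16} and \cite[Section 3]{DS26}), stated for a group of automorphisms instead of a flow.

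\begin{lemma}\label{stabilizer}
Let $\mathcal F$ be a group of automorphisms of a Lie group $M$. Consider a system on $M$ whose solution maps have the form $x\mapsto\Phi(x)y$, with $\Phi\in\mathcal F$ and $y\in M$. Suppose that $Q=\OC^-(o)$ is a neighborhood of $o$.
\begin{enumerate}
\item If $B\subset M$ is $\mathcal F$-invariant and $Bo\subset Q$, then $BQ\subset Q$.
\item Let $\{e\}=M_0\subset\dots\subset M_r$ be closed, connected, $\mathcal F$-invariant subgroups, each normal in the next. If every $M_j/M_{j-1}$ has arbitrarily small $\mathcal F$-invariant neighborhoods of the identity, then $M_rQ=Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If a solution map with automorphism $\Phi$ sends $x$ to $o$, it sends $bx$ to $\Phi(b)o\in Q$ for $b\in B$. Hence $bx\in Q$.

2. Assume $M_{j-1}Q=Q$, and take a neighborhood $U$ of $e$ in $M_j$ with $Uo\subset Q$. Then $M_{j-1}Uo\subset Q$, and $M_{j-1}U$ contains an invariant neighborhood $B$ of $e$ in $M_j$. By 1, $BQ\subset Q$. Since $M_j=\bigcup_kB^k$, we get $M_jQ=Q$.
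\end{proof}

\section{Split LCSs and LCSs with full nilrank}

Throughout this section, $\Sigma_G$ is a split LCS satisfying the LARC. We study the induced system $\Sigma_N$ first and return to $G$ afterwards.

\subsection{The control sets of $\Sigma_N$}

Give $L=E\times N$ the product $(q,z)(p,y)=(q+p,\Phi_q(y)z)$, and let $\sigma:L\to E$ be the projection. This group acts transitively on $N$ by $(p,y)x=\Phi_p(x)y$. Because the $A(u)$ commute, a control ${\bf u}$ on $[0,s]$ acts on $N$ as the element
$$\Bigl(\bigl(s,\textstyle\int_0^sH({\bf u}(\tau))\,d\tau\bigr),\ \phi(s,e,{\bf u})\Bigr)\in L,$$
where $\phi$ now denotes the solutions of $\Sigma_N$. These elements form a semigroup $\SC$. It is the positive orbit of the identity for the lift of $\Sigma_G$ to $\fa\times N$, with time added as a state variable. The LARC holds for this extended system, since the $\DC^kY^i$ generate $\fg$ and the drift supplies the time direction. Hence the identity is in the closure of $\inner\SC$. The set $\inner\SC$ is a two-sided ideal of $\SC$, and $\sigma(\inner\SC)$ lies in the open convex cone
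$$K:=\inner\sigma(\SC)=\{s\hat u: s>0,\ u\in\inner\Omega\}.$$
We record two facts.

\begin{itemize}
\item[(F1)] \emph{A point $x\in N$ is interior to a control set if and only if an element of $\inner\SC$ fixes it.} Such a fixed point lies in the open set $(\inner\SC)x\subset\OC^+(x)$. Conversely, if $x\in\inner D$, apply an element of $\inner\SC$ close to the identity and then steer back to $x$.

\item[(F2)] \emph{If $\SC'$ is the semigroup of the quotient by an invariant ideal of $\fn$, then $\inner\SC$ projects onto $\inner\SC'$.} The projection is open and maps $\SC$ onto $\SC'$. Given $g'\in\inner\SC'$, take $k\in\inner\SC$ whose image $k'$ satisfies $k'^{-1}g'\in\SC'$, and lift $k'^{-1}g'$ to $g\in\SC$. Then $kg\in\inner\SC$ projects to $g'$.
\end{itemize}

For a control set $D$ of $\Sigma_N$ and $x\in\inner D$, put
$$P_x=\{\sigma(g):g\in\inner\SC,\ gx=x\}=\{p:(p,\Phi_p(x)^{-1}x)\in\inner\SC\}.$$
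This is a nonempty open subsemigroup of $E$. By Lemma \ref{cone},
$$K_D:=\R^+P_x$$
is an open convex subcone of $K$. It records the averages of the controls along periodic orbits in $D$. Fixed points of solution maps were used to find control sets in \cite{CSS2, DR, DS25}; the cones $K_D$ are what we add to that method.

\begin{proposition}\label{disjoint}
The cone $K_D$ does not depend on $x\in\inner D$, and distinct control sets have disjoint cones.
\end{proposition}

\begin{proof}
Let $x,y\in\inner D$, and take $k,k'\in\SC$ with $ky=x$ and $k'x=y$. If $g\in\inner\SC$ fixes $x$, then $k'g^jk$ fixes $y$, and $\sigma(k'g^jk)/j\to\sigma(g)$. By symmetry, the open convex cones $\R^+P_x$ and $\R^+P_y$ have the same closure, so they are equal.

Call $p\in E$ \emph{regular} if $\rme^{\lambda(p)}\neq1$ for all weights. Since the weights are nonzero, the regular points form an open dense set. An element $(p,y)$ with $p$ regular has exactly one fixed point in $N$, and it depends continuously on $(p,y)$. Indeed, $x\mapsto x\Phi_p(x)^{-1}$ is then a diffeomorphism of $N$ whose inverse is jointly continuous in $p$ and the argument \cite[Lemma 2.4 and Corollary 2.6]{DS25}, and $x$ is fixed exactly when this map sends $x^{-1}$ to $y^{-1}$.

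Suppose that $K_D\cap K_{D'}\neq\emptyset$, and take $x\in\inner D$ and $x'\in\inner D'$. By Lemma \ref{cone}, the open set $P_x\cap P_{x'}$ is nonempty, so it contains a regular $p$. Let $g_0,g_1\in\inner\SC$ lie over $p$ and fix $x$ and $x'$, respectively. They come from controls ${\bf u}_0,{\bf u}_1$ with the same duration and the same integral of $H$. Since $\Omega$ is convex, the controls $(1-\tau){\bf u}_0+\tau{\bf u}_1$ give a path $g_\tau$ in $\SC$ with $\sigma(g_\tau)=p$.

Take $k\in\inner\SC$ close to the identity. Then the elements $kg_\tau\in\inner\SC$ lie over a regular point, and their fixed points form a path from $\inner D$ to $\inner D'$. By (F1), this path is covered by the interiors of the control sets, which are disjoint. Hence $D=D'$.
\end{proof}

An open set contained in the closure of an open convex set is contained in that set. The proposition therefore yields a third fact.

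\begin{itemize}
\item[(F3)] \emph{Let $U\subset K$ be an open convex cone and $W\subset E$ a proper subspace such that $U\setminus W$ is connected. If the cones $K_D$ cover $U\setminus W$, then one of them contains $U$.}
\end{itemize}

\begin{proposition}\label{abelian}
Suppose that $\fn$ is abelian and that every real weight with a zero in $\inner\Omega$ is free. Then $K_D=K$ for some control set $D$.
\end{proposition}

\begin{proof}
Write $V=\fn\simeq N$. The hypotheses pass to quotients by invariant subspaces, and we use induction on $\dim V$. If $V=0$, then $\inner\SC=K$ and the claim is clear. Let $V\neq0$, so that $W=\{p:A_p=0\}$ is a proper subspace of $E$.

Take $p\in K\setminus W$. The subspace $V'=A_pV$ is invariant and nonzero. By the induction hypothesis for $V/V'$, Lemma \ref{cone} and (F2), there is $x\in V$ with the following property: for all large $t$, some $g\in\inner\SC$ satisfies $\sigma(g)=tp$ and $gx-x\in V'$. For $t$ outside a discrete set, $(\rme^{tA_p}-I)V=A_pV=V'$. For such $t$ the equation
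$$g(x+v)-(x+v)=gx-x+(\rme^{tA_p}-I)v=0$$
has a solution $v$. Hence $p$ lies in some $K_D$. If $K\setminus W$ is connected, (F3) concludes the proof.

Otherwise $W=\ker\mu$ for a real linear form $\mu$ that changes sign on $K$, and $A_p=\mu(p)\Theta$ with $\Theta$ invertible. By the previous paragraph, $\mu$ takes both signs on $\sigma(\inner\SC)$. Apply Lemma \ref{translations} to the image of $\inner\SC$ under $(p,c)\mapsto(\mu(p),c)$.

Suppose it provides an eigenvector $\ell\geq0$ on $T$. Then $\ell$ is an eigenform of a real weight $\lambda$ that is a nonzero multiple of $\mu$. So $\lambda$ has a zero in $\inner\Omega$, and it is free. If $u\in\Omega$ and $\lambda(u)=0$, the constant control $u$ acts by translations, and $T+sZ(u)\subset T$ for all $s>0$. This forces $\ell(Z(u))\geq0$, contrary to Definition \ref{free}.

Thus $T=V$, and $D=V$ is the only control set. Its cone contains $K\setminus W$, and hence $K$.
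\end{proof}

We pass to nonabelian groups through central extensions. A minimal nonzero invariant subspace $\fz$ of the center of $\fn$ can be identified with $\R$ or $\C$ in such a way that $A_p$ acts as multiplication by a weight $\lambda(p)$, which is real or nonreal accordingly.

\begin{proposition}\label{extension}
Let $\fz$ and $\lambda$ be as above. Let $U$ be a nonempty open convex subcone of $K_{D'}$, where $D'$ is a control set of the system on $N/\exp\fz$. If $\lambda$ is not real, or has no zero in $U$, then $U\subset K_D$ for some control set $D$ of $\Sigma_N$.
\end{proposition}

\begin{proof}
Take $x\in N$ whose image $x'$ lies in $\inner D'$. An element $g\in L$ that preserves the fiber $\exp(\fz)x$ acts on it by
$$z\in\fz\mapsto\rme^{\lambda(\sigma(g))}z+c(g),$$
and $g\mapsto(\sigma(g),c(g))$ identifies the group of these elements with $E\ltimes\fz$. Its intersection $\Gamma$ with $\inner\SC$ is an open subsemigroup, and $\sigma(\Gamma)=P_{x'}$ by (F2).

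For $p\in U\setminus\ker\lambda$, choose $t>0$ with $tp\in P_{x'}$ and $\rme^{t\lambda(p)}\neq1$. An element of $\Gamma$ over $tp$ has a fixed point in the fiber. So $p$ lies in the cone of a control set whose interior meets the fiber. If $U\setminus\ker\lambda$ is connected, we conclude by (F3).

Otherwise $\ker\lambda$ is a hyperplane that meets $U$. By hypothesis, $\lambda=\zeta\mu$ with $\zeta\in\C\setminus\R$ and $\mu$ a real form that changes sign on $U$. Multiplication by $\zeta$ has no real eigenvalue, so Lemma \ref{translations} shows that every translation of the fiber is induced by an element of $\Gamma$. The fiber therefore lies in the interior of one control set $D$. Then $K_D$ contains $U\setminus\ker\lambda$, and hence $U$.
\end{proof}

We call \emph{chambers} the connected components of the complement in $K$ of the kernels of the real weights. They are open convex cones, and one of them contains $\hat0=(1,0)$.

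\begin{corollary}\label{chambers}
Each chamber lies in the cone of a unique control set. Let $D_0$ be the control set with $\hat0\in K_{D_0}$. If no blocked real weight and no real weight of $[\fn,\fn]$ has a zero in $\inner\Omega$, then $K_{D_0}=K$.
\end{corollary}

\begin{proof}
Refine the lower central series of $\fn$ to a chain of invariant ideals with irreducible quotients. For the first assertion, start from the trivial group and apply Proposition \ref{extension} along the chain. For the second, apply Proposition \ref{abelian} to $\fn/[\fn,\fn]$, and then Proposition \ref{extension} with $U=K$ along the rest of the chain.
\end{proof}

The cone of $D_0$ provides directions in which its domain of attraction is a cylinder.

\begin{proposition}\label{directions}
Let $o\in\inner D_0$, and let $\lambda$ be a weight with $\re\lambda(p)\leq0$ for some $p\in K_{D_0}$. Then $\exp(\fn_\lambda)\,\OC^-(o)=\OC^-(o)$.
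\end{proposition}

\begin{proof}
We use Lemma \ref{stabilizer} with $\mathcal F=\{\Phi_p:p\in E\}$. Suppose first that $\re\lambda\not\equiv0$. Since $K_{D_0}$ is open, some $g\in\SC$ fixes $o$ and satisfies $\re\lambda(\sigma(g))<0$. For $X\in\fn_\lambda$,
$$g^j(\exp(X)o)=\exp\bigl(\rme^{jA_{\sigma(g)}}X\bigr)o\longrightarrow o.$$
Thus $\exp(\fn_\lambda)o\subset\OC^-(o)$, and item 1 of the lemma applies.

The weight spaces with $\re\lambda\equiv0$ add up to an invariant subalgebra. Refine its lower central series to an invariant chain with irreducible quotients. On each quotient, $\Phi_p$ is multiplication by a number of modulus one, so item 2 of the lemma applies.
\end{proof}

\subsection{Weights that vanish at an endpoint of the control range}

Proposition \ref{directions} says nothing about a free weight whose real part is positive on $\inner\Omega$. For one input, the next result covers this case. Its proof uses a homogeneous approximation, in the spirit of \cite{He}.

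\begin{proposition}\label{endpoint}
Let $A$ and $J$ be commuting endomorphisms of a finite-dimensional real vector space $V$. Suppose that $J$ is nilpotent, that $A$ has no real eigenvalue, and that the vectors $A^iJ^jb$, $i,j\geq0$, span $V$. Then any point of $V$ can be steered to any other by switching between $\dot v=Av$ and $\dot v=Jv+b$.
\end{proposition}

\begin{proof}
The brackets of the two fields include the constant fields $\pm A^{i+1}J^jb$, which span $V$. So the LARC holds. In this proof, $\OC^\pm$ refers to the switched system.

\medskip\noindent{\bf Step 1:} \emph{The result holds if $V=V_1\oplus\dots\oplus V_r$, with $b\in V_1$, $AV_j\subset V_j$ and $JV_j\subset V_{j+1}$, where $V_{r+1}=0$.}

For $\varepsilon>0$, let $\delta_\varepsilon$ be multiplication by $\varepsilon^j$ on $V_j$. It preserves the first field and multiplies the second by $\varepsilon$. Hence it preserves $\OC^+(0)$.

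We use induction on $\dim V$, the case $V=0$ being trivial. We may assume $V_r\neq0$. Choose an $A$-invariant plane $W\subset V_r$. Then $JW=0$, and the system on $V/W$ is controllable by induction. Steering an interior point of $\OC^+(0)$ into $W$, we see that $\inner\OC^+(0)$ meets $W$. So $\OC^+(0)$ contains a nonzero point of $W$. The maps $\rme^{sA}$, $s\geq0$, turn this point through all directions of $W$, and the maps $\delta_\varepsilon$ give all lengths. Also $0\in\OC^+(0)$, as $0$ is an equilibrium. Thus $W\subset\OC^+(0)$.

A control that steers $0$ to $v$ modulo $W$ maps $W$ onto $v+W$. Therefore $\OC^+(0)=V$. The same argument for $(-A,-J,-b)$ gives $\OC^-(0)=V$.

\medskip\noindent{\bf Step 2:} \emph{The general case.}

Let $V_j$ be a complement of $J^jV$ in $J^{j-1}V$, define $\delta_\varepsilon$ as before, and put
$$A_\varepsilon=\delta_\varepsilon A\delta_\varepsilon^{-1},\qquad J_\varepsilon=\varepsilon^{-1}\delta_\varepsilon J\delta_\varepsilon^{-1},\qquad b_\varepsilon=\varepsilon^{-1}\delta_\varepsilon b.$$
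The map $A$ preserves the filtration $J^jV$, and $J$ shifts it by one. So these three expressions are polynomials in $\varepsilon$. Their values at $\varepsilon=0$ are the data induced on $\bigoplus_jJ^{j-1}V/J^jV$, which satisfy the hypotheses of Step 1. For the spanning condition, note that the $A^ib$ span $V/JV$ and that $J$ maps each graded piece onto the next.

Consider the system given by $(A_0,J_0,b_0)$. By the LARC, some switching sequence starting at $0$, with positive durations, has an endpoint that is a submersive function of the durations \cite[Chapter 3]{Ju}. By Step 1 we can prolong it so that it ends at $0$. By the implicit function theorem, for all $(v,w,\varepsilon)$ near $(0,0,0)$, the system given by $(A_\varepsilon,J_\varepsilon,b_\varepsilon)$ steers $v$ to $w$.

For arbitrary $x,y\in V$, apply this to $v=\delta_\varepsilon x$ and $w=\delta_\varepsilon y$, with $\varepsilon>0$ small. Conjugating by $\delta_\varepsilon^{-1}$ and rescaling the durations of the second field, we obtain a trajectory of the original system from $x$ to $y$.
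\end{proof}

\subsection{The control set of a split LCS}

For full nilrank, the existence, uniqueness and cylinder form in the next statement are due to \cite{DGR} in dimension three and to \cite{DS25} in general. We include a short proof because we need to identify the base of the cylinder with $D_0$.

\begin{proposition}\label{cylinder}
The only control set of $\Sigma_G$ is $\CC_G=G_0\times D_0$. Moreover, $e\in\overline{\inner D_0}$.
\end{proposition}

\begin{proof}
Let $o\in\inner D_0$. The set $P_o$ contains a neighborhood of some $(s,0)$. So $(a,o)$ can be steered to $(a\exp h,o)$ for all small $h\in\fa$, and hence to any point of $G_0\times\{o\}$. It follows that $\OC^\pm(a,o)=G_0\times\OC^\pm(o)$, and that $G_0\times D_0$ is a control set.

Let $(a,x)$ be interior to some control set of $\Sigma_G$. As in (F1), it is returned to itself by a control whose element $g$ lies in $\inner\SC$. Then $\sigma(g)=(s,h)$ with $\exp h=e$. So $\rme^{\ad h}=I$, and all real weights vanish at $(0,h)$. Thus $\sigma(g)$ lies in the chamber of $\hat0$, and Proposition \ref{disjoint} gives $x\in D_0$. This proves uniqueness.

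For small $s>0$, the point $(s,0)\in K_{D_0}$ is regular, and $g=((s,0),e)\in\SC$ fixes $e$. Let $k\in\inner\SC$ tend to the identity. Eventually $\sigma(kg)$ is a regular point of $K_{D_0}$, so the fixed point of $kg$ lies in $\inner D_0$. This fixed point tends to $e$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Sigma_G$ be an LCS of full nilrank on a connected solvable Lie group or, more generally, a split LCS. Assume the LARC and one of the following:
\begin{itemize}
\item[(a)] $\fn$ is abelian and $m=1$;
\item[(b)] $\fn$ is abelian and no weight is critical;
\item[(c)] no primary weight is critical, and no blocked real weight and no real weight of $[\fn,\fn]$ has a zero in $\inner\Omega$.
\end{itemize}
Then the unique control set with nonempty interior, $\CC_G$, satisfies:
\begin{enumerate}
\item $\CC_G$ is closed if and only if $\re\lambda(0)<0$ for every blocked weight $\lambda$;
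\item $\CC_G$ is open if and only if $\re\lambda(0)>0$ for every blocked weight $\lambda$;
\item $\CC_G=G$, that is, $\Sigma_G$ is controllable, if and only if there is no blocked weight.
\end{enumerate}
\end{theorem}

\begin{proof}
Time reversal exchanges $\OC^+$ and $\OC^-$, changes the signs of the weights and of $Z$, and preserves the notions in Definition \ref{free}. By Lemma \ref{topology}, item 2 is therefore item 1 for the reversed system. Item 3 follows from 1 and 2 because $G$ is connected. It remains to prove item 1, and by Proposition \ref{cylinder} we may replace $\CC_G$ by $D_0$.

\medskip\noindent{\bf Step 1:} \emph{If a blocked weight $\lambda$ has $\re\lambda(0)>0$, then $D_0$ is not closed.}

Suppose that $D_0$ is closed. Then $e\in D_0$, and Lemma \ref{topology} gives
\begin{equation}\label{return}
\OC^+(e)\subset\overline{\OC^+(o)}\subset\OC^-(o)\qquad\text{for all }o\in\inner D_0.
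\end{equation}
Let $\ell$ be any eigenform of $\lambda$, put $\beta=\ell\circ Z$, and consider equation (\ref{scalar}). The linear map $\beta$ is not zero, since otherwise $\{z=0\}$ would be invariant, against the LARC. So from $e$ we can reach a point with $z\neq0$, and with $z>0$ if $\lambda$ is real. Applying the zero control afterwards, we see that $|z|$ is unbounded on $\OC^+(e)$, and that $z$ is unbounded above on $\OC^+(e)$ if $\lambda$ is real. There are three cases.

\smallskip
\emph{Case 1: $\re\lambda>0$ on $\Omega$.} Then $|z|$ increases along every trajectory once it is large enough, contradicting (\ref{return}).

\smallskip
\emph{Case 2: $\lambda$ is not real and $\re\lambda(u_0)=0$ for some $u_0\in\Omega$.} Since $\lambda$ is blocked, it is critical and $\lambda(u_0)\neq0$. So we are under hypothesis (a), and $u_0$ is an endpoint of $\Omega$. Put $c=-\beta(u_0)/\lambda(u_0)$. The affine functions $c\lambda+\beta$ and $\re\lambda$ vanish at $u_0$, and the second is positive on the rest of $\Omega$. Hence $|c\lambda+\beta|\leq r\re\lambda$ on $\Omega$ for some $r>0$. For $z\neq c$,
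$$\frac{d}{ds}|z-c|\geq\re\lambda(u)\,(|z-c|-r).$$
So $|z-c|$ cannot decrease once it exceeds $r$, again contradicting (\ref{return}).

\smallskip
\emph{Case 3: $\lambda$ is real and has a zero in $\Omega$.} We claim that $\ell$ and $c\in\R$ can be chosen so that
\begin{equation}\label{barrier}
c\lambda+\beta\geq0\quad\text{on }\Omega.
\end{equation}
If $m=1$, choose $c$ such that $c\lambda+\beta$ is constant, and change the signs of $\ell$ and $c$ if needed. If $m>1$, then $\lambda$ is not critical, so it has a zero in $\inner\Omega$ and changes sign on $\Omega$. Being blocked, it has an eigenform with $\beta\geq0$ on $\Omega\cap\{\lambda=0\}$. Thus the convex set $(\lambda,\beta)(\Omega)\subset\R^2$ misses the ray $\{0\}\times(-\infty,0)$. Separating them gives $(c_1,c_2)\neq0$ with $c_2\geq0$ and $c_1\lambda+c_2\beta\geq0$ on $\Omega$. Since $\lambda$ changes sign, $c_2>0$, and the claim follows.

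At $u=0$, (\ref{barrier}) gives $c\geq0$. Moreover $c\neq0$, because $\beta$ changes sign on $\Omega$. By (\ref{barrier}), the set $\{z\geq c\}$ is positively invariant. It meets $\OC^+(e)$, but it does not contain the points $o\in\inner D_0$ close to $e$. This contradicts (\ref{return}).

\medskip
For the converse, assume that $\re\lambda(0)<0$ for all blocked weights, and let $o\in\inner D_0$. We prove that $\OC^-(o)=N$, which implies that $D_0$ is closed.

\medskip\noindent{\bf Step 2:} \emph{$\OC^-(o)=N$ under hypothesis (c).}

By Corollary \ref{chambers}, $K_{D_0}=K$. Every primary weight satisfies $\re\lambda\leq0$ somewhere on $K$. Indeed, a blocked one does so at $\hat0$, and the real part of a free, noncritical one vanishes at some $\hat u$ with $u\in\inner\Omega$. By Proposition \ref{directions}, $\OC^-(o)$ is invariant under left multiplication by $\exp\fn_\lambda$ for all primary $\lambda$. These spaces $\fn_\lambda$ span $\fn$ modulo $[\fn,\fn]$, so their exponentials generate $N$. Hence $\OC^-(o)=N$.

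\medskip\noindent{\bf Step 3:} \emph{$\OC^-(o)=N$ under hypothesis (b).}

Write $V=\fn\simeq N$. We use the following reduction. If $W$ is an invariant subspace with $\OC^-(o)+W=\OC^-(o)$, it is enough to prove the claim for the system on $V/W$. Here the image of $o$ is interior to the control set $D_0$ of the quotient, by (F2) and because $P_o$ meets $\R^+\hat0$.

By Proposition \ref{directions} with $p=\hat0$, we may take for $W$ the sum of the blocked weight spaces. All weights of $V/W$ are free. Under (b), the quotient satisfies (c), and Step 2 applies.

\medskip\noindent{\bf Step 4:} \emph{$\OC^-(o)=N$ under hypothesis (a).}

As in Step 3, we may assume that all weights are free. Then none is real, and $K_{D_0}=K$. By Proposition \ref{directions} and a second reduction, we may also assume that $\re\lambda>0$ on $\inner\Omega$ for all weights. Each weight then vanishes at $u^-$ or at $u^+$, so that
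$$\lambda(u)=(1-u/u^\pm)\lambda(0),\qquad \re\lambda(0)>0,\qquad\lambda(0)\notin\R.$$
Write $V=V_-\oplus V_+$ accordingly, and put $F=\overline{\OC^-(0)}$.

We claim that $V_-\subset F$. On $V_-$, the map $A(u^-)$ is nilpotent and $A(0)$ has no real eigenvalue. By the LARC, no proper invariant subspace of $V_-$ contains the $V_-$-component of $Z(u^-)$. Let $B$ be the set of points of $V$ that can be steered to $0$ using only the values $0$ and $u^-$. By Proposition \ref{endpoint}, $B$ projects onto $V_-$.

On $V_+$, the commuting maps $A(0)$ and $A(u^-)$ have only eigenvalues with positive real part. So there are $C,\delta>0$ such that
$$\bigl\|\rme^{-s_1A(0)-s_2A(u^-)}|_{V_+}\bigr\|\leq C\rme^{-\delta(s_1+s_2)},\qquad s_1,s_2\geq0.$$
By variation of constants, the projection of $B$ to $V_+$ is bounded. Given $v\in V_-$, choose $x_s\in B$ with $V_-$-component $\rme^{sA(0)}v$. The points $\rme^{-sA(0)}x_s$ lie in $B$ and tend to $v$ as $s\to\infty$. This proves the claim, and in the same way $V_+\subset F$.

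A control that steers $x$ to $0$ maps $x+V_-$ onto $V_-\subset F$, and $F$ is negatively invariant. Hence $\OC^-(0)+V_-\subset F$, so $F+V_-\subset F$, and $F=V$. Finally, the closed, negatively invariant set $\overline{\OC^-(o)}$ contains $0$ by Proposition \ref{cylinder}, so it contains $F$. By Lemma \ref{topology}, $\OC^-(o)=V$.
\end{proof}

\begin{remark}
For the ranges $\rho\Omega$, $\rho>0$, each weight is critical for at most one $\rho$. So (b) excludes only finitely many values of $\rho$. In item 3 under (c), the requirement on blocked real weights can be omitted: Step 1 does not use it, and it is vacuous when all primary weights are free.
\end{remark}

\begin{example}
Let $G=\R\ltimes\C^2$ and $\Omega=[-\rho,\rho]$, with $\Sigma_N$ given by
$$\dot z_1=(1+i+2u)z_1+u,\qquad\dot z_2=(1+i-2u)z_2+u.$$
The LARC holds, since $(1,1)$ lies in no proper invariant subspace. By Theorem \ref{main}, the system is controllable if and only if $\rho>1/2$, and otherwise its control set is open and not closed. Here the real trace of $A(u)$ is $4$ for all $u$, so every solution map expands volume. Thus a trace condition like that of \cite{DGR} cannot characterize controllability in higher dimensions.
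\end{example}

The next two examples show that the hypotheses cannot simply be dropped. In both, $w=1+u_1$.

\begin{example}[A critical weight]
Let $G=\R^2\ltimes\R^2$, $H(u)=u$ and $\Omega=[-1,1]^2$. For $\kappa\in\{0,1\}$, consider the split LCS with
$$\dot x_1=wx_1+u_2,\qquad\dot x_2=wx_2+(\kappa+u_2)x_1.$$
Both systems satisfy the LARC. They have the same single weight $w$, which is critical, and the same equation (\ref{scalar}), namely the one for $x_1$. The function $q=x_2-x_1^2/2$ satisfies
$$\dot q=wq-wx_1^2/2+\kappa x_1.$$
For $\kappa=0$, the set $\{q\leq0\}$ is positively invariant. For $\kappa=1$, the choice $u_1=-1$ gives the double integrator $\dot x_1=u_2$, $\dot q=x_1$, so $\Sigma_N$ and $\Sigma_G$ are controllable. Hence, for split systems with several inputs and a critical weight, the equations (\ref{scalar}) do not determine controllability.
\end{example}

\begin{example}[A real weight of the derived algebra]
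Let $\fn$ be the Heisenberg algebra, with $[e_1,e_2]=e_3$. Let $J$ be the derivation with $Je_1=e_2$ and $Je_2=Je_3=0$. On $G=\R\ltimes N$, take
$$A(u)=w\operatorname{diag}(1,1,2)+J,\qquad Z(u)=u_2e_1,\qquad\Omega=[-2,2]^2.$$
This LCS has full nilrank and satisfies the LARC. In exponential coordinates, $\Sigma_N$ is
$$\dot x_1=wx_1+u_2,\qquad\dot x_2=wx_2+x_1,\qquad\dot x_3=2wx_3-u_2x_2/2.$$
The only primary weight is $w$, and it is free and not critical. However, $q=2x_3+x_1x_2$ satisfies $\dot q=2wq+x_1^2$, so the system is not controllable. Hypothesis (c) fails only because the weight $2w$ of $[\fn,\fn]$ has a zero in $\inner\Omega$.
\end{example}

\section{LCSs with smaller nilrank}

In this section, $\DC$ may be singular on the nilradical. We first reduce the description of the control set to the split case, and then settle its existence for one-input systems on $\R\ltimes\R^n$.

\subsection{Reduction to a split system}

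Let $G$ be connected and solvable. Denote by $\fn_0$ the generalized kernel of $\DC$ on the nilradical, and by $N_0$ the corresponding connected subgroup. We assume that $\fn_0$ is an ideal of $\fg$. This holds when the nilradical is abelian, since $\DC$ then commutes with $\ad\fg$ on it. It also holds when $N_0$ is compact, as in \cite{DS25}, since $N_0$ is then the maximal torus of the nilradical. The invariance of the orbits in the next proof also follows from \cite[Section 3]{DS26}.

\begin{proposition}\label{reduction}
Suppose that $\Sigma_G$ satisfies the LARC and that $\fn_0$ is an ideal. Then the induced LCS on $G/N_0$ is split. If $\Sigma_G$ has a control set with nonempty interior, then this set is the preimage of $\CC_{G/N_0}$.
\end{proposition}

\begin{proof}
The maximal torus $T$ of the nilradical is fixed pointwise by $\varphi_s$, so $T\subset N_0$. The group $N_0/T$ is a connected subgroup of a simply connected nilpotent group, so $N_0$ is closed. The system on $G/N_0$ is split, with $N$ the image of the nilradical.

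Since $\DC$ is nilpotent on $\fn_0$, there is a chain of subgroups from $\{e\}$ through $T$ to $N_0$, as in Lemma \ref{stabilizer}, on whose quotients $\varphi_s$ acts trivially. Let $o$ be interior to a control set. The lemma, applied to the system and to its time reversal, gives $N_0\OC^\pm(o)=\OC^\pm(o)$. So both orbits are the preimages of the orbits of the projection of $o$, and the same holds for $\overline{\OC^+(o)}\cap\OC^-(o)$.
\end{proof}

\subsection{One-input LCSs on $\R\ltimes\R^n$}

Let $G=\R\ltimes\R^n$ be nonnilpotent, so that its nilradical is $V=\R^n$. Consider a one-input LCS satisfying the LARC, with control vector $Y$. Since $\DC\fg\subset V$, we have $Y\notin V$. Put
$$\theta=\ad Y|_V,\qquad A=\DC|_V,\qquad\xi=\DC Y,\qquad\Lambda_t=\int_0^t\rme^{s\theta}ds.$$
The maps $A$ and $\theta$ commute, and the LARC says that the vectors $A^i\theta^j\xi$ span $V$. In the coordinates $(t,v)\mapsto\exp(v)\exp(tY)$, the system is
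\begin{equation}\label{normal}
\dot t=u,\qquad\dot v=Av+\Lambda_t\xi,\qquad u\in[u^-,u^+].
\end{equation}
For $n=2$, the nonexistence of control sets is proved in \cite{DGR} by finding a linear form that is nonnegative on all the vectors $\Lambda_t\xi$. The next lemma determines, in any dimension, when this is possible.

\begin{lemma}\label{roots}
For a monic real polynomial $\chi$, the following are equivalent.
\begin{enumerate}
\item The only real solution of $\chi(d/dt)f'=0$ with $f(0)=0$ and $f\geq0$ on $\R$ is $f=0$.
\item $\chi$ has at most one real root $r$, counted with multiplicity, and no nonreal root has its real part in the closed interval with endpoints $0$ and $r$. Here $r:=0$ if there is no real root.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that 2 fails. If $\chi$ has two real roots $r_1,r_2$, let $f$ be the primitive vanishing at $0$ of $(\rme^{r_1t}-\rme^{r_2t})/(r_1-r_2)$, or of $t\rme^{r_1t}$ if $r_1=r_2$. Its derivative has the sign of $t$, so $f\geq0$.

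Otherwise there is a root $\gamma+i\omega$, $\omega\neq0$, with $\gamma$ between $0$ and $r$. If $\gamma\in\{0,r\}$, take $f(t)=\rme^{\gamma t}(1-\cos\omega t)$. If $\gamma$ lies strictly between them, the function $\rme^{\gamma t}\cos(\omega t)/(1+\rme^{rt})$ tends to $0$ at $\pm\infty$ and attains a positive maximum $c$. Then $c(1+\rme^{rt})-\rme^{\gamma t}\cos\omega t$ is a nonzero, nonnegative solution with a zero, which we translate to the origin. In each case 1 fails.

Now suppose that 2 holds, and let $f\geq0$ be a solution with $f(0)=0$. Replacing $t$ by $-t$ if needed, assume $r\geq0$. If $f$ involves a root with real part greater than $r$, then
$$f(t)=t^k\rme^{\gamma t}(q(t)+o(1)),\qquad t\to+\infty,$$
where $\gamma>r$ and $q$ is a nonzero real trigonometric polynomial of mean zero. Since $q$ is almost periodic, $\liminf_{t\to+\infty}q(t)<0$, a contradiction. Roots with negative real part are excluded in the same way at $-\infty$. So $f$ is of the form $c_0+c_1\rme^{rt}$ or $c_0+c_1t$. Such a function is constant or strictly monotone, and hence $f=0$.
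\end{proof}

Let $(a,\vartheta)\in\C^2$ be a joint eigenvalue of $(A,\theta)$ with $a\neq0$. In agreement with Definition \ref{free} for the weight $a-u\vartheta$, we call it \emph{free} if $(a,\vartheta)\notin\R^2$ and
$$\re(a-u\vartheta)=0\ \text{ for some }u\in(u^-,u^+),\qquad\text{or}\qquad a\in\{u^-\vartheta,\ u^+\vartheta\}.$$
The other joint eigenvalues with $a\neq0$ are \emph{blocked}.

\begin{theorem}\label{oneinput}
Let $\Sigma_G$ be a one-input LCS satisfying the LARC on a nonnilpotent group $G=\R\ltimes\R^n$. Let $\chi$ be the characteristic polynomial of the map induced by $\theta$ on $\R^n/A\R^n$, with $\chi=1$ if $A$ is invertible.

Then $\Sigma_G$ has a control set with nonempty interior if and only if $\chi$ satisfies condition 2 of Lemma \ref{roots}. In that case this control set is unique, and:
\begin{enumerate}
\item it is closed if and only if $\re a<0$ for every blocked pair $(a,\vartheta)$;
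\item it is open if and only if $\re a>0$ for every blocked pair $(a,\vartheta)$;
\item it equals $G$ if and only if there is no blocked pair.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\ell\in V^*$ with $\ell\circ A=0$, put $f_\ell(t)=\ell(\Lambda_t\xi)$. Then $\chi(d/dt)f_\ell'=0$ and $f_\ell(0)=0$. The map $\ell\mapsto f_\ell$ is injective by the LARC. Its domain and the space of these solutions both have dimension $\deg\chi$, so it is bijective.

If condition 2 of Lemma \ref{roots} fails, some $\ell\neq0$ has $f_\ell\geq0$. By (\ref{normal}), $\ell(v)$ is nondecreasing along all trajectories. It is therefore constant on any set of approximate controllability, and no such set has interior points.

Suppose that the condition holds. Then no nonzero linear form on $V/AV$ is nonnegative on all the classes of the vectors $\Lambda_t\xi$. So these classes generate $V/AV$ as a convex cone, and finitely many values $t_1,\dots,t_k$ suffice. The system induced on $\R\times V/AV$ is then controllable. Indeed, choose a control that takes $t$ to its target value and passes through all the $t_j$. Pausing at each $t_j$ for a time $s_j\geq0$ adds $\sum_js_j\Lambda_{t_j}\xi$ to the endpoint, and this sum is arbitrary modulo $AV$.

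The sets $\OC^+_s(e)$ of points reachable from $e$ at time $s$ increase with $s$ \cite[Proposition 2]{Jo2}, and so have nonempty interior by the LARC. Steering an interior point into $\{0\}\times AV$, we find $c\in AV$ with $(0,c)\in\inner\OC^+_s(e)$ for all large $s$. Choose such an $s$ with $(I-\rme^{sA})V=AV$, and solve $v-\rme^{sA}v=c$. The point $o=(0,v)$ satisfies
$$o=\varphi_s(o)(0,c)\in\varphi_s(o)\inner\OC^+_s(e)\subset\inner\OC^+(o).$$
Hence $o$ is interior to a control set.

By Proposition \ref{reduction}, this control set is unique and is the preimage of $\CC_{G/N_0}$. The weights of the split system on $G/N_0$ are the functions $a-u\vartheta$ with $a\neq0$. Items 1--3 now follow from Theorem \ref{main} under hypothesis (a).
\end{proof}

\begin{remark}
Let $n=2$ and $\det A\neq0$, as in the main theorem of \cite{DGR}.

If $A$ and $\theta$ both have real spectrum, the system is never controllable. Its control set is closed exactly when both eigenvalues of $A$ are negative, and open exactly when both are positive. In particular, it is neither open nor closed when $\det A<0$.

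In the remaining case, the system is controllable if and only if
$$\tr(A-u\theta)=0\ \text{ for some }u\in(u^-,u^+),\qquad\text{or}\qquad A\in\{u^-\theta,\ u^+\theta\}.$$
Otherwise its control set is open for $\tr A>0$ and closed for $\tr A<0$. For example, let $\theta$ have eigenvalues $\gamma\pm i$ with $\gamma\neq0$, and let $A=u_0\theta$ with $u_0\in\Omega\setminus\{0\}$. This system is controllable. The sufficient condition of \cite{DGR} does not apply to it, because the trace of $A-u\theta$ vanishes only where its determinant does.
\end{remark}

\end{document}
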